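# How Large Must a Game Be to Refute Positionality?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ohlmann proved that an objective with a neutral color is positional over all game graphs if and only if it has well-monotone universal graphs for every cardinal. We ask whether all cardinals are needed, or whether games of size continuum already decide positionality. We consider objectives over countably many colors that have a neutral color. For them the answer is independent of ZFC, provided that a strongly compact cardinal is consistent.

After collapsing a strongly compact cardinal to $\aleph_2$, the continuum suffices for every such objective. Under $V=L$, the smallest game refuting positionality can have size $\aleph_2$, $\aleph_\omega$, the first inaccessible cardinal if there is one, or any uncountable cardinal that is the least solution of a $\Pi_1$ formula. This already happens for prefix-independent objectives over five colors that are Boolean combinations of analytic sets. For analytic objectives, the continuum always suffices.

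Both directions rest on a new characterization, proved in ZFC with no definability assumption. A graph maps into a well-monotone graph, preserving the objective, if and only if such a target can be built along one path at a time, as an elementary chain of countable graphs.

## 1 Introduction

**Positionality.** Two players, Eve and Adam, move a token forever along the colored edges of a graph, and Eve wins if the sequence of colors belongs to a fixed objective $W$. The objective is *positional* if, in every such game, one strategy depending only on the current vertex wins for Eve wherever she can win.

Ohlmann [Ohl23] gave the first general characterization of this property. An objective with a neutral color is positional exactly when, for each cardinal, some well-ordered monotone graph is universal for the graphs below that cardinal. This has become a standard method for proving positionality [CO24, OS24, COV24, COSW25].

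**Which games must be tested?** Much of the theory consists in reducing positionality to small test cases. When both players are to be positional, one-player games suffice over finite graphs [GZ05], and over arbitrary graphs the only prefix-independent examples are parity conditions [CN06]. For Eve alone, finite games suffice for $\omega$-regular objectives [CO24]. For prefix-independent $\mathbf\Sigma^0_2$ objectives with a neutral color, the proof of Ohlmann and Skrzypczak [OS24] uses a single game of size continuum.

The general characterization is different, since it asks for a proper class of witnesses. Yet with countably many colors there are only continuum many infinite words. In the examples of [Ohl23], one construction serves all cardinals, and only the lengths of some ordinal counters change. This suggests that nothing new happens above the continuum, so that the characterization could be cut off there.

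**Our results.** We show that ZFC does not decide this, if a strongly compact cardinal is consistent. All three statements below concern objectives over countably many colors with a neutral color.

- For analytic objectives, positionality over games of size continuum implies positionality (Theorem 4.1).
- The same implication holds for *all* objectives after the Lévy collapse of a strongly compact cardinal to $\aleph_2$ (Theorem 4.3).
- Under $V=L$, no reasonable bound exists (Theorem 5.1). For each $\Pi_1$ property of uncountable cardinals we define a prefix-independent objective over five colors. It is positional exactly when no cardinal has the property, and otherwise its smallest counterexample has the size of the least such cardinal.

For instance, under $V=L$ one explicit objective is positional if and only if there is no inaccessible cardinal. The objectives in the third item are Boolean combinations of analytic sets, so they lie just beyond the reach of the first.

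**Our approach.** A morphism into a well-monotone graph is a global object, since it compares any two vertices. Our main tool, Theorem 3.1, replaces it with a local one. Adam walks along a path of the graph while Eve builds a countable monotone graph, which only has to accept the word of that path. Her constructions along different paths may be incompatible. We show that they can nevertheless be merged into one well-order.

This has two uses. It lets us pull orders back from forcing extensions, which gives the upper bound. It also turns the positionality of a suitable family of objectives into a covering property of ordinals, which gives the lower bound.

**Earlier ideas that we use.** The passage between positional strategies and monotone graphs is Ohlmann's. Our signatures are inspired by Safra's construction [Saf88] and the measures of Klarlund and Kozen [KK91], and they are compared in the Kleene–Brouwer order. Lexicographic orders on tuples also underlie the universal graphs of [COV24, COSW25]. Games that build countable approximations go back to Kueker [Kue77], and their reflection in Lévy collapses was studied by König [Kön04]. Section 5 uses leftmost branches and the Kunen–Martin rank [Mos09], and the least-counterexample argument from Jensen's proof of $\diamondsuit$ [Jen72].

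## 2 Preliminaries

We follow the terminology of [Ohl23]. Throughout, the set $C$ of colors is at most countable and $W\subseteq C^\omega$ is an objective.

**Graphs.** A *pregraph* has a set of vertices and a set of colored edges $v\xrightarrow{c}v'$. It is a *graph* if every vertex has an outgoing edge. Its size is its number of vertices. A vertex *satisfies* $W$ if all infinite paths from it have their coloration in $W$. A morphism is a map on vertices that preserves colored edges. It is *$W$-preserving* if it sends vertices satisfying $W$ to vertices satisfying $W$.

**Games.** A game is a graph whose vertices are divided between Eve and Adam. A positional strategy is a subgraph that keeps all edges of Adam and at least one edge at each vertex of Eve. It is *optimal* if every vertex from which Eve wins satisfies $W$ in this subgraph. For an infinite cardinal $\mu$, we call $W$ *$\mu$-positional* if every game of size at most $\mu$ has an optimal positional strategy. It is *positional* if this holds for all $\mu$.

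**Neutral colors.** A color $\varepsilon$ is *neutral* if inserting finite blocks of $\varepsilon$ into a word does not affect membership in $W$, and $u\varepsilon^\omega\in W$ exactly when some word of $W$ begins with $u$. We write $W_0^\varepsilon$ for the extension of an objective $W_0$ by a new neutral color. An objective is *prefix-independent* if membership does not depend on finite prefixes.

**Monotone graphs.** A linearly ordered pregraph is *monotone* if $u\ge v\xrightarrow{c}v'\ge u'$ implies $u\xrightarrow{c}u'$. It is *well-monotone* if moreover it is well-ordered. The *closure* of an ordered pregraph is obtained by adding the edges required by monotonicity. The infinite paths of the closure have the same colorations as the *loose runs*
$$x_0\xrightarrow{c_0}x_0'\ \ge\ x_1\xrightarrow{c_1}x_1'\ \ge\ \cdots$$
of the pregraph. A loose run has a *drop* at $n$ if $x_n'>x_{n+1}$.

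A graph is *orderable* (for $W$) if it has a $W$-preserving morphism into a well-monotone graph. We use Ohlmann's theorem with the cardinalities made explicit.

**Theorem 2.1** ([Ohl23, Theorems 3.2 and 3.3]). *Let $\mu$ be an infinite cardinal.*

*(a) If all graphs of size at most $\mu$ are orderable, then $W$ is $\mu$-positional.*

*(b) If $W$ has a neutral color and is $\mu^{\aleph_0}$-positional, then all graphs of size at most $\mu$ are orderable.*

The bounds are read off the original proofs. For (a), orderability is applied only to a disjoint union of strategies, countably many for each vertex. These can be taken to be subtrees of the unfolding of the game, so the union has size at most $\mu$.

For (b), the proof adds one vertex of Eve for each nonempty set of vertices, and obtains a preorder in which each such set has a least element. It is enough to use the countable sets. The preorder is then still total and has no infinite descending sequence.

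**Set theory.** We write $\mathrm{otp}$ for order types, and $H(\chi)$ for the sets of hereditary size below a sufficiently large regular cardinal $\chi$. Standard facts about forcing and $L$ can be found in [Jec03].

## 3 Main characterization result

### 3.1 The chain game, and statement of the characterization

A *pointed* monotone pregraph $U$ comes with a downward closed set $I$ of initial vertices. It *accepts* the colorations of infinite paths from $I$. It is *sound* if it is well-ordered and accepts only words of $W$. We view $U$ as a first-order structure with the order, the predicate $I$, and one binary relation for each color.

The *chain game* on a graph $G$ is played in rounds $n=0,1,\dots$

- Eve plays a countable pointed monotone pregraph $U_n$. For $n>0$ it must be an elementary extension of $U_{n-1}$.
- Adam plays an edge $e_n$ of $G$, so that $e_0\dots e_n$ is a path from a vertex satisfying $W$.

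Eve wins if $\bigcup_n U_n$ is sound and accepts the coloration of $e_0e_1\dots$, or if Adam has no first move.

**Theorem 3.1.** *Let $W$ be any objective over countably many colors. A graph $G$ is orderable if and only if Eve wins the chain game on $G$.*

Eve is not asked to produce a run during the play. For example, take the Büchi objective and the graph on $\omega$ where $\mathtt{wait}$-edges must decrease and $\mathtt{good}$-edges are free. It accepts every winning word, so Eve can play it in every round. It is far from being universal, and the proof has to supply the missing ordinals.

One direction is immediate. Given a $W$-preserving morphism $\phi:G\to U$, let $I$ be the set of vertices of $U$ that satisfy $W$. Eve plays an increasing chain of countable elementary substructures of $U$ containing the images of the vertices visited so far.

For the converse we fix a winning strategy of Eve. We may assume that some vertex of $G$ satisfies $W$.

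### 3.2 Threads and signatures

**Cuts.** Let $U$ be a pointed monotone pregraph. For a downward closed set $J$ and $u\in C^*$, let $Ju$ be the set of endpoints of paths colored $u$ that start in $J$. It is downward closed. Write ${\downarrow}x$ for the set of vertices $\le x$.

A *cut* is a set of the form $Iu$ or $({\downarrow}x)u$. Cuts are linearly ordered by inclusion, and they are well-ordered if $U$ is. A cut $J$ is *slack* for a color $c$ if $({\downarrow}x)c=Jc$ for some $x\in J$.

Cuts are definable, and inclusion and slackness are first-order properties. We therefore identify a cut of $U$ with its interpretation in any elementary extension.

**Lemma 3.2.**

*(a) If $J'\subsetneq J$ and $J$ is not slack for $c$, then $J'c\subsetneq Jc$.*

*(b) Let $n_0<n_1<\cdots$. Suppose that $x_0\in Ic_0\dots c_{n_0-1}$ and that $x_{\ell+1}\in({\downarrow}x_\ell)c_{n_\ell}\dots c_{n_{\ell+1}-1}$ for all $\ell$. Then $U$ accepts $c_0c_1\dots$*

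*Proof.* For (a), take $x\in J\setminus J'$. Then $J'c\subseteq({\downarrow}x)c\subsetneq Jc$. For (b), monotonicity allows a nonempty path from a vertex below $x_\ell$ to start from $x_\ell$ instead. Concatenate these paths. ∎

**Threads.** Let $T$ be the tree of finite paths of $G$ that start at a vertex satisfying $W$. Its root is the empty path, and its edges inherit their colors from $G$. For $s\in T$, let $s|j$ be its prefix of length $j$, and let $s[m,n)$ be the word of colors on its edges $m,\dots,n-1$.

Let $U_s$ be Eve's answer to $s$, and for an infinite branch $b$ let $U_b=\bigcup_n U_{b|n}$. Each $U_b$ is sound and is an elementary extension of every $U_{b|n}$. Every node lies on a branch, so each $U_s$ is sound too.

A *seed* at $s$ is a pair $(x,m)$ with $m\le|s|$ and $x\in I\,s[0,m)$ in $U_s$. There are countably many seeds at $s$, and they remain seeds at all extensions of $s$. By dovetailing, select at most one seed at each nonempty $s$, so that along each branch every seed is eventually selected.

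For $j\le|s|$, define the value of *thread $j$* at $s$ by
$$J_j(s)=\begin{cases}({\downarrow}x)\,s[m,|s|)&\text{if $(x,m)$ is selected at $s|j$,}\\ I\,s[0,|s|)&\text{if no seed is selected at $s|j$.}\end{cases}$$
This is a cut of $U_{s|j}$ contained in $J_0(s)$. If $s\xrightarrow{c}s'$ is an edge of $T$, then $J_j(s')=J_j(s)c$. We say that thread $j$ is *slack on this edge* if $J_j(s)$ is slack for $c$.

**Signatures.** For $j\le|s|$, let $t_j(s)$ be the shortest prefix $t$ of $s$ such that $|t|\ge j$ and no thread $i<j$ is slack on an edge between $t$ and $s$. Then $t_0(s)$ is the root, each $t_j(s)$ is a prefix of $t_{j+1}(s)$, and $t_{|s|}(s)=s$. Moreover, if $j\le|s|$ and no thread below $j$ is slack on the edge $s\to s'$, then $t_j(s')=t_j(s)$.

The *signature* of $s$ is the sequence
$$t_0(s),\,J_0(s),\ t_1(s),\,J_1(s),\ \dots,\ t_{|s|}(s),\,J_{|s|}(s).$$
We call the pair $t_j(s),J_j(s)$ its *level $j$*. Distinct nodes have distinct signatures.

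Fix an auxiliary well-order of $T$. We set $s>s'$ if the signature of $s'$ properly extends that of $s$, or if it is smaller at the first entry where they differ. Entries $t_j$ are compared in the auxiliary well-order. Entries $J_j$ are compared by inclusion, which makes sense because the preceding entries agree, so both are cuts of the same $U_{t_j}$. This defines a linear order on $T$.

The next lemma describes limits of signatures. It is the only place where we use that Eve's graphs accept Adam's words.

**Lemma 3.3.** *Let $t_0,t_1,\dots$ be nodes such that, for every $k$, some $s$ has $t_j(s)=t_j$ for all $j\le k$. Then the $t_j$ lie on a branch $b$. Moreover, there are indices $j_0,j_1,\dots$ such that, with $k_\ell=\max(j_\ell,j_{\ell+1})+1$, every node $s$ with $t_{k_\ell}(s)=t_{k_\ell}$ satisfies*
$$J_{j_{\ell+1}}(s)\subsetneq J_{j_\ell}(s)\quad\text{in }U_b .$$

*Proof.* The $t_j$ form a chain and $|t_j|\ge j$, so they determine a branch $b$. For $k>i$, the hypothesis shows that thread $i$ is not slack between $t_{i+1}$ and $t_k$. Hence thread $i$ is never slack on $b$ after $t_{i+1}$.

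Let $x_0,x_1,\dots$ be a path from $I$ in $U_b$ with the same coloration as $b$. Each $(x_m,m)$ is a seed, and is selected at some $b|j(m)$.

Given $m$, take $m'>m$ with $m'\ge|t_{j(m)+1}|$. The cut $J_{j(m)}(b|m')$ contains $x_{m'}$. It is not equal to ${\downarrow}x_{m'}$, because that cut is slack for every color. By Lemma 3.2(a) the strict inclusion persists along $b$, so
$$J_{j(m')}(b|n)\subsetneq J_{j(m)}(b|n)\qquad\text{for all }n\ge j(m').$$
Iterating gives $m_0<m_1<\cdots$, and we put $j_\ell=j(m_\ell)$.

Now suppose that $t_{k_\ell}(s)=t_{k_\ell}$. The desired inclusion holds at the node $t_{k_\ell}$ of $b$. Thread $j_\ell$ is not slack between this node and $s$, so by Lemma 3.2(a) the inclusion holds at $s$, computed in $U_s$. Both cuts belong to $U_{t_{k_\ell}}$, so it holds in $U_b$ as well. ∎

### 3.3 The order is well-founded and sound

**Lemma 3.4.** *The order on $T$ is a well-order.*

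*Proof.* Suppose that $s_0>s_1>\cdots$. Assume that the first $p$ entries of the signatures are eventually constant. At most one of the $s_n$ has exactly these entries as its signature, so eventually they all have a next entry. That entry is non-increasing in a well-order, and so becomes constant.

We obtain a limit sequence $t_0,J_0,t_1,J_1,\dots$ Lemma 3.3 gives $J_{j_0}\supsetneq J_{j_1}\supsetneq\cdots$ in $U_b$. This is impossible because $U_b$ is well-ordered. ∎

**Lemma 3.5.** *Let $s_n\xrightarrow{c_n}s'_n\ge s_{n+1}$ be a loose run in $T$, with $s_0$ at most the root. Then $c_0c_1\dots\in W$.*

*Proof.* All signatures have the same first entry, so $s\ge s'$ implies $J_0(s)\supseteq J_0(s')$. By induction,
$$J_j(s_n)\subseteq J_0(s_n)\subseteq Ic_0\dots c_{n-1}\qquad\text{for } j\le|s_n|.\tag{1}$$

Call level $j$ *steady* if, for all large $n$, we have $|s_n|\ge j$, $t_j(s_{n+1})=t_j(s_n)$, $J_j(s_{n+1})=J_j(s_n)c_n$, and $J_j(s_n)$ is not slack for $c_n$.

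Suppose that all levels below $j$ are steady. For large $n$ we then have $|s'_n|\ge j$, and the signatures of $s'_n$ and $s_{n+1}$ agree below level $j$. Since $s_{n+1}\le s'_n$, the signature of $s_{n+1}$ has a level $j$, which is lexicographically at most that of $s'_n$. Thus $|s_n|\ge j$ for large $n$, and then $t_j(s'_n)=t_j(s_n)$. So $t_j(s_n)$ is eventually non-increasing in the auxiliary well-order, and hence eventually equal to some $t_j$. From then on,
$$J_j(s_{n+1})\subseteq J_j(s_n)c_n\quad\text{in }U_{t_j}.\tag{2}$$

*Case 1: some level is not steady.* Let $j$ be the least such level. For infinitely many $n$, either $J_j(s_n)$ is slack for $c_n$ or the inclusion (2) is strict. In both cases there is $x\in J_j(s_n)$ with
$$J_j(s_{n+1})\subseteq({\downarrow}x)c_n.$$
In the first case this follows from the definition of slackness. In the second, let $x$ be a $c_n$-predecessor of a vertex of $J_j(s_n)c_n\setminus J_j(s_{n+1})$.

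By (1) and (2), these vertices $x$ satisfy the hypothesis of Lemma 3.2(b). So $U_{t_j}$ accepts $c_0c_1\dots$

*Case 2: all levels are steady.* Apply Lemma 3.3 to the limits $t_j$. Choose $n_0<n_1<\cdots$ such that the steadiness conditions for all levels up to $k_\ell$ hold from $n_\ell$ on. In $U_b$, pick
$$x_\ell\in J_{j_\ell}(s_{n_\ell})\setminus J_{j_{\ell+1}}(s_{n_\ell}).$$
Then $J_{j_{\ell+1}}(s_{n_\ell})\subseteq{\downarrow}x_\ell$, and steadiness gives
$$x_{\ell+1}\in J_{j_{\ell+1}}(s_{n_{\ell+1}})\subseteq({\downarrow}x_\ell)c_{n_\ell}\dots c_{n_{\ell+1}-1}.$$
By (1) and Lemma 3.2(b), $U_b$ accepts $c_0c_1\dots$

In both cases the word is accepted by a sound pregraph, so it belongs to $W$. ∎

*Proof of Theorem 3.1.* By Lemmas 3.4 and 3.5, the closure of $T$ is a well-monotone graph in which every vertex up to the root satisfies $W$. Add a greatest vertex $\top$ with all outgoing edges.

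Send $v\in G$ to the least path of $T$ that ends at $v$, or to $\top$ if there is none. Here the empty path is deemed to end at every vertex satisfying $W$. Call this map $\phi$.

If $e$ is an edge $v\xrightarrow{c}v'$ and $\phi(v)\neq\top$, then $\phi(v)\xrightarrow{c}\phi(v)e\ge\phi(v')$. So $\phi$ is a morphism. It sends vertices satisfying $W$ to vertices at most the root, so it is $W$-preserving. ∎

### 3.4 Specialization to prefix-independent objectives

We record the form of Theorem 3.1 that is used in Section 5.

**Lemma 3.6.** *Let $W=W_0^\varepsilon$ with $W_0$ nonempty and prefix-independent. Let $\mathcal P$ be a set of well-ordered pregraphs, all of whose loose runs have their coloration in $W_0$. Let $G$ be a graph.*

*Suppose that the following holds for each countable $M\prec H(\chi)$ containing $G$, $\mathcal P$ and some fixed parameter. Whenever an infinite word is obtained by erasing $\varepsilon$ from a path of $G$ that lies in $M$ and starts at a vertex satisfying $W$, some suffix of it has a loose run in $P\cap M$, for some $P\in\mathcal P\cap M$.*

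*Then $G$ is orderable.*

*Proof.* List the closures of the members of $\mathcal P$ in a well-order, followed by $\omega$ isolated vertices. Let $U$ be their directed sum: each summand is placed above the previous ones and gets edges of all colors towards them. Add an $\varepsilon$-edge from $x$ to $x'$ whenever $x\ge x'$, and make all vertices initial.

The graph $U$ is well-monotone. It is sound, since every path eventually stays in one summand.

Eve builds a chain $M_0\subseteq M_1\subseteq\cdots$ of countable elementary submodels of $H(\chi)$ containing all these objects and Adam's moves so far. She plays $U\cap M_n$, an elementary substructure of $U$. Let $M=\bigcup_n M_n$. The top $\omega$ vertices can read any finite prefix, and the $\varepsilon$-loops can read every $\varepsilon$. By the hypothesis, $U\cap M$ therefore accepts Adam's word. Theorem 3.1 applies. ∎

For a countable well-ordered pregraph $F$, let $\mathrm{Drop}(F)$ be the set of words having a suffix that has a loose run in $F$ with infinitely many drops. Let $F^{\mathrm d}$ be the pregraph on $V(F)\times\omega$, ordered with the first coordinate dominant, with an edge $(x,k+1)\xrightarrow{c}(x',k)$ whenever $x\xrightarrow{c}x'$ in $F$.

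A loose run in $F^{\mathrm d}$ has infinitely many drops in the first coordinate, since otherwise the second would decrease forever. Conversely, a loose run in $F$ with infinitely many drops lifts to $F^{\mathrm d}$, by counting down to the next drop. So $\mathrm{Drop}(F)$ is exactly the set of words having a suffix with a loose run in the countable pregraph $F^{\mathrm d}$.

## 4 When the continuum suffices

### 4.1 Analytic objectives

**Theorem 4.1.** *Let $W$ be an analytic objective over countably many colors, with a neutral color. If $W$ is $2^{\aleph_0}$-positional, then it is positional.*

*Proof.* We may assume that $W\ne\varnothing$. Then $W$ is the projection of the set of branches of a pruned tree on $C\times\omega$. In other words, it is the set of colorations from the root of a countable graph.

By Theorem 2.1(b), this graph has a $W$-preserving morphism into a well-monotone graph. Restrict the latter to the image of the morphism, and let the initial vertices be those up to the image of the root. The result is countable, sound, and accepts all of $W$. By playing it in every round, Eve wins the chain game on any graph. Theorems 3.1 and 2.1(a) conclude. ∎

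### 4.2 Arbitrary objectives, after a collapse

A forcing is *$\sigma$-closed* if every descending sequence of conditions of length $\omega$ has a lower bound. Such a forcing adds no $\omega$-sequence of ground model elements. In particular, it does not change which vertices of a graph satisfy $W$.

**Lemma 4.2.** *If a $\sigma$-closed forcing makes $G$ orderable, then $G$ is already orderable.*

*Proof.* Fix names for a sound pointed graph $\dot U$, whose vertices are ordinals, and for a morphism $\dot\phi:G\to\dot U$ that sends the vertices satisfying $W$ to initial vertices.

Alongside the chain game, Eve builds a descending sequence of conditions $p_n$. The condition $p_n$ decides $\dot\phi$ on the vertices visited so far. It also forces a specific ground model structure $U_n$ to be a countable elementary substructure of $\dot U$ that contains these values and $U_{n-1}$. Such a condition exists because no countable set of ground model elements is added. Eve plays $U_n$.

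A lower bound of the $p_n$ forces $\bigcup_n U_n$ to be a substructure of $\dot U$ that contains the image of Adam's path. This union is therefore sound and accepts his word. Theorem 3.1 applies. ∎

**Theorem 4.3.** *Let $\kappa$ be strongly compact, and let $g$ be generic for the Lévy collapse $\mathrm{Col}(\omega_1,{<}\kappa)$. In $V[g]$ the continuum hypothesis holds, and every $\aleph_1$-positional objective over countably many colors with a neutral color is positional.*

*Proof.* It is standard that $V[g]$ satisfies $2^{\aleph_0}=\aleph_1$ and $\kappa=\aleph_2$. Let $W\in V[g]$ be an objective as in the statement, with $C\subseteq\omega$. Since $\aleph_1^{\aleph_0}=\aleph_1$, Theorem 2.1(b) shows that all graphs of size at most $\aleph_1$ are orderable in $V[g]$. Let $G\in V[g]$ be a graph whose vertex set is a cardinal $\lambda\ge\kappa$.

By strong compactness [Kan03, §22], there is an elementary embedding $j:V\to N$ with the following properties:

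- its critical point is $\kappa$;
- $N$ is transitive and closed under $\omega$-sequences;
- some $X\in N$ satisfies $j[\lambda]\subseteq X\subseteq j(\lambda)$ and has size less than $j(\kappa)$ in $N$.

The forcing $j(\mathrm{Col}(\omega_1,{<}\kappa))$ is the product of $\mathrm{Col}(\omega_1,{<}\kappa)$ with a forcing $\mathbb Q$ that is $\sigma$-closed in $V[g]$. For $h$ generic for $\mathbb Q$ over $V[g]$, the embedding lifts to $j:V[g]\to N[g][h]$. All these models have the same infinite words over $C$, and $j$ fixes each of them. Hence $j(W)=W$.

In $N[g][h]$ the set $X$ has size at most $\aleph_1$. Close it under a choice of successors in $j(G)$, to obtain an induced subgraph $H$ of $j(G)$ of size at most $\aleph_1$. By elementarity, $N[g][h]$ contains a $W$-preserving morphism $\psi$ from $H$ into a well-monotone graph $U$.

If $v$ satisfies $W$ in $G$, then $j(v)$ satisfies $W$ in $j(G)$, and so in $H$. Thus $\psi\circ j:G\to U$ sends $v$ to a vertex that satisfies $W$ in the sense of $N[g][h]$.

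This remains true in $V[g][h]$. Indeed, the two models have the same infinite words, and the existence of a path with a given coloration is absolute, by the absoluteness of well-foundedness. For the same reason $U$ is well-ordered in $V[g][h]$.

So $\mathbb Q$ makes $G$ orderable. By Lemma 4.2, $G$ is orderable in $V[g]$, and Theorem 2.1(a) concludes. ∎

## 5 Objectives whose counterexamples are all large

### 5.1 Definitions and statement of the result

**Theorem 5.1.** *Let $\theta(x)$ be a $\Pi_1$ formula of set theory, without parameters, whose solutions are uncountable cardinals. There is an explicitly defined prefix-independent objective $W_\theta$ over five colors, one of them neutral, which is a Boolean combination of analytic sets and has the following property. If $V=L$, then for every infinite cardinal $\mu$,*
$$W_\theta\text{ is $\mu$-positional}\iff\theta\text{ has no solution}\le\mu .$$

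Over $\mathrm{ZFC}+V=L$, the properties of being a cardinal at least $\aleph_2$, a cardinal at least $\aleph_\omega$, an inaccessible cardinal, or a Mahlo cardinal are all equivalent to $\Pi_1$ formulas. The first of these, together with Theorem 4.3, gives the announced independence.

**Corollary 5.2.** *Assume that ZFC is consistent with a strongly compact cardinal. Then the following statement is independent of $\mathrm{ZFC}+\mathrm{CH}$: every $2^{\aleph_0}$-positional objective over finitely many colors with a neutral color is positional. The same holds with countably many colors.*

We first work in ZFC, with countably many colors. We call elements of $2^\omega$ *reals*, and fix a partial map $r:2^\omega\to\omega_1$. An inequality $r(t)\le\beta$ is understood to imply that $r(t)$ is defined.

**Stamps.** A *stamp* is a linear order on $\{0,\dots,n-1\}$, for some $n$. Fix a well-order of the countable set of stamps. A color is a triple $(\sigma,\sigma',y)$, where $\sigma$ is a stamp on $n$ points, $\sigma'$ extends it to $n+1$ points, and $y\in\{0,1\}^{n+1}$. We call $y$ the *display*.

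Let $F$ be the pregraph on stamps in which the color $(\sigma,\sigma',y)$ labels the single edge $\sigma\to\sigma'$. A word is *tight* if it colors a path of $F$. A word has at most one loose run in $F$, so no tight word belongs to $\mathrm{Drop}(F)$.

**The objective.** The stamps of an infinite tight word determine a linear order on $\omega$, which we call its *order*. The word is *stable at* a real $t$ if either almost all of its displays are prefixes of $t$, or only finitely many are. A tight word is *good* if

- its order is a well-order, say of type $\beta$;
- its displays converge bitwise to a real $t$; and
- it is stable at $t$ if $r(t)\le\beta$.

A word whose displays converge is stable at every real other than their limit. So a good word is stable at all $t'$ with $r(t')\le\beta$.

Let $W_0$ consist of $\mathrm{Drop}(F)$ and the words with a good suffix. It is nonempty and prefix-independent. We put $W_r=W_0^\varepsilon$.

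**Covering.** We say that $r$ is *covered at* an infinite ordinal $\alpha$ if there is a map $f:\alpha^{<\omega}\to2^\omega$ such that, for every countable $X$ with $\omega\subseteq X\subseteq\alpha$,
$$r(t)\le\mathrm{otp}(X)\implies t\in f[X^{<\omega}].$$

**Proposition 5.3.** *For every infinite cardinal $\mu$, the following are equivalent:*

1. *$r$ is covered at every infinite $\alpha<\mu^+$;*
2. *all graphs of size at most $\mu$ are orderable for $W_r$;*
3. *$W_r$ is $\mu$-positional.*

The idea is that forgetting the past lets Adam perturb the displays. Eve can prevent this around any real that she names at some finite stage, but not around other reals. Covering says that every real that matters can be named from finitely many of Adam's ordinals.

The implication from 2 to 3 is Theorem 2.1(a). We prove the other two in turn.

### 5.2 Covering implies orderability

**The pregraphs $P_\alpha$.** Let $f$ witness covering at $\alpha$. Enumerate as $\tau_0,\tau_1,\dots$ all finite tuples whose entries are natural numbers or variables $e_0,e_1,\dots$, so that $\tau_i$ mentions only $e_0,\dots,e_i$. Given ordinals $e_0,\dots,e_i<\alpha$, write $z_i$ for the real $f(\tau_i)$.

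A vertex of $P_\alpha$ is a finite sequence $s=(e_i,k_i,b_i,d_i)_{i<n}$, where the $e_i<\alpha$ are distinct, $k_i\in\omega$, and $b_i,d_i\in\{0,1\}$. Let $\sigma(s)$ be the stamp induced by the $e_i$.

If $s'$ extends $s$ by one entry, there is an edge from $s$ to $s'$ colored $(\sigma(s),\sigma(s'),y)$ whenever $y$ keeps the following *promise*, for each $i<n$ with $k_i\le n$:

- $y(i)=b_i$; and
- if $r(z_i)\le\alpha$, then $y$ is a prefix of $z_i$ exactly when $d_i=1$.

Order the vertices first by their stamps. Vertices with the same stamp have the same length, and we order them lexicographically, using any well-order of the entries. This is a well-order.

**Lemma 5.4.** *Every loose run in $P_\alpha$ has its coloration in $W_0$.*

*Proof.* The stamps form a loose run in $F$. If it has infinitely many drops, we are done.

Otherwise the word has a tight suffix. Along this suffix, each step appends an entry and then moves to a lexicographically smaller or equal sequence. The entries therefore stabilize one after another, to a limit $(e_i,k_i,b_i,d_i)_{i<\omega}$.

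The order of the suffix is induced by the limit ordinals $e_i$. It is thus a well-order of some type $\beta\le\mathrm{otp}(X)\le\alpha$, where $X=\omega\cup\{e_i\mid i<\omega\}$.

Each limit promise is kept from some point on. So the displays converge, and the word is stable at each $z_i$ with $r(z_i)\le\alpha$. By covering, every real $t$ with $r(t)\le\beta$ is one of these $z_i$. Hence the suffix is good. ∎

*Proof that 1 implies 2.* Let $G$ be a graph of size at most $\mu$.

We first bound the orders that occur in $G$. Consider the pairs $(\pi,i)$ such that $\pi$ is a finite path from a vertex satisfying $W_r$, the coloration of $\pi$ is nonempty and tight after erasing $\varepsilon$, and $i$ is a point of its last stamp. Put $(\pi',i')$ below $(\pi,i)$ if $\pi'$ extends $\pi$ with at least one more non-neutral edge, and $i'$ is strictly below $i$ in the last stamp of $\pi'$.

This relation is well-founded, because a tight word whose order is ill-founded is not in $W_0$. There are at most $\mu$ pairs, so the rank function $\rho$ takes its values in some infinite $\alpha<\mu^+$.

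We apply Lemma 3.6 to
$$\mathcal P=\{F^{\mathrm d},P_\alpha\}\cup\{P_\beta\mid\omega\le\beta<\omega_1\}.$$
Let $M$ be a countable elementary submodel containing all the objects just defined, and put $\delta=M\cap\omega_1$. Let $w$ be a word as in that lemma. If $w\in\mathrm{Drop}(F)$, we use $F^{\mathrm d}$, which is contained in $M$. Otherwise $w$ has a good suffix, whose order has some type $\beta$. There are two cases.

- *Suppose that $\beta<\delta$.* We use $P_\beta$, which belongs to $M$. Let $i\mapsto e_i$ be the isomorphism from the order of the suffix onto $\beta$. The suffix is stable at each $z_i$ with $r(z_i)\le\beta$.
- *Suppose that $\beta\ge\delta$.* We use $P_\alpha$. Let $e_i$ be the least value of $\rho(\pi,i)$, where $\pi$ ranges over the finite prefixes of the path that carries the suffix. This path starts at a vertex satisfying $W_r$, by prefix-independence. The map $i\mapsto e_i$ is order-preserving, with values in $M\cap\alpha$. Each $z_i$ belongs to $M$, so if $r(z_i)$ is defined then $r(z_i)<\delta\le\beta$, and the suffix is stable at $z_i$.

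In both cases we can choose $k_i,b_i,d_i$ so that the suffix keeps every promise. The initial segments of $(e_i,k_i,b_i,d_i)_{i<\omega}$ belong to $M$. From the appropriate length on, they form a path colored by the suffix. So Lemma 3.6 applies. ∎

### 5.3 Positionality implies covering

*Proof that 3 implies 1.* Let $\omega\le\alpha<\mu^+$. We define a game of size $|\alpha|$. Below, $\bar x$ is a finite sequence of distinct ordinals less than $\alpha$, $\sigma(\bar x)$ is the stamp it induces, and $y$ is a finite binary string.

- Adam owns the vertices $(\bar x,y)$ with $|\bar x|=|y|$. For each new ordinal $x<\alpha$ and each bit $b$, he has two edges colored $(\sigma(\bar x),\sigma(\bar xx),yb)$. One leads to $(\bar xx,yb)$ and the other to $[\bar xx,y]$.
- Eve owns the vertices $[\bar x,y]$ with $|\bar x|=|y|+1$. She has $\varepsilon$-edges to $(\bar x,y0)$ and $(\bar x,y1)$.

Eve wins from the vertex given by the empty sequences, by always restoring the bit that Adam has just displayed. The order is then a well-order and all displays are prefixes of one real.

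By hypothesis she also wins with a positional strategy. Let $g(\bar x,y)$ be a bit that this strategy allows at $[\bar x,y]$.

To each vertex $(\bar x,y)$ of Adam we associate a real $z(\bar x,y)$. It is the limit of the strings obtained by repeating the following step: append to $\bar x$ the least natural number that does not occur in it, giving $\bar x'$, and append to $y$ the bit $1-g(\bar x',y)$.

Let $f(k\bar x)=z(\bar x,y)$, where $y$ is the $k$-th binary string, and define $f$ arbitrarily where this does not make sense. We claim that $f$ witnesses covering at $\alpha$.

Suppose not. Then there are a countable $X$ with $\omega\subseteq X\subseteq\alpha$ and a real $t\notin f[X^{<\omega}]$ with $r(t)\le\mathrm{otp}(X)$.Consider a vertex $(\bar x,y)$ where $\bar x\in X^{<\omega}$ and $y$ is a prefix of $t$. We have $t\ne z(\bar x,y)$. Adam follows the construction of $z(\bar x,y)$ up to the first bit where it differs from $t$. At that step the bit of $t$ is the one given by $g$. Adam displays the other bit and moves to Eve's vertex, from which her strategy allows a move back to a prefix of $t$. Next, Adam appends the first unused element of $X$, in a fixed enumeration, and displays the correct bit of $t$ without visiting a vertex of Eve. He is now in the same situation as before, and he repeats this forever.

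After erasing $\varepsilon$, the resulting word is tight and its order has type $\mathrm{otp}(X)$. Each display agrees with $t$ except possibly in its last bit, so the displays converge to $t$. Infinitely many of them are prefixes of $t$ and infinitely many are not. The word is therefore losing, which is a contradiction. ∎

### 5.4 Reduction to five colors

**Lemma 5.5.** *Let $W=W_0^\varepsilon$ with $W_0\subseteq\omega^\omega$ nonempty and prefix-independent. There is a prefix-independent objective $W'$ over $\{\mathtt a,\mathtt b,\mathtt c,\mathtt d,\varepsilon\}$, with $\varepsilon$ neutral, such that for every infinite $\mu$:*

*(a) if all graphs of size at most $\mu$ are orderable for $W$, then the same holds for $W'$;*

*(b) if $W'$ is $\mu$-positional, then so is $W$.*

*If $W_0$ is a Boolean combination of analytic sets, then so is $W'$.*

*Proof.* Encode the color $j$ as $\mathtt a^j\mathtt b\,\mathtt c^j\mathtt d$. Let $F'$ have vertices $u_0<v_0<u_1<v_1<\cdots$ and edges
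$$u_j\xrightarrow{\mathtt a}u_{j+1},\qquad u_j\xrightarrow{\mathtt b}v_j,\qquad v_{j+1}\xrightarrow{\mathtt c}v_j,\qquad v_0\xrightarrow{\mathtt d}u_0 .$$
Let $W_0'$ consist of $\mathrm{Drop}(F')$ and the words having a suffix that is $\mathtt a^\omega$ or the code of a word of $W_0$. Put $W'=(W_0')^\varepsilon$. The last claim of the lemma holds because $\mathrm{Drop}(F')$ is analytic and decoding is a Borel map.

After a letter $\mathtt d$, a loose run in $F'$ is at $u_0$. On a following block $\mathtt a^j\mathtt b\,\mathtt c^j\mathtt d$, the index is raised $j$ times and lowered $j$ times, so no drop can lower it. The letters also dictate whether the run is at some $u_i$ or some $v_i$. So there is no drop in the block. It follows that the code of $w$ belongs to $W_0'$ exactly when $w\in W_0$. Replacing the edges of a game by paths that spell their codes proves (b).

For (a), let $G'$ be a graph of size at most $\mu$. We may assume that some vertex satisfies $W'$. Define a graph $G$ on the vertices of $G'$ that satisfy $W'$. It has all $\varepsilon$-loops, and an edge colored $j$ wherever a path of $G'$ spells the code of $j$, up to $\varepsilon$. All vertices of $G$ satisfy $W$. So $G$ has a morphism $\phi$ into a well-monotone graph $U$ all of whose vertices satisfy $W$.

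Let $P$ be the pregraph on $V(F')\times V(U)$, ordered with the first coordinate dominant. Its edges follow those of $F'$ in the first coordinate. They keep the second coordinate fixed, except that on $u_j\xrightarrow{\mathtt b}v_j$ it follows an edge of $U$ colored $j$.

Consider a loose run in $P$. If it has infinitely many drops in the first coordinate, its coloration is in $\mathrm{Drop}(F')$. Otherwise its coloration ends in $\mathtt a^\omega$, or in the code of a word that colors a path of $U$. In all cases it belongs to $W_0'$.

Now apply Lemma 3.6 to $\{F'^{\,\mathrm d},P\}$, with $\phi$ and these two pregraphs as parameters. Words of $\mathrm{Drop}(F')$ are handled by $F'^{\,\mathrm d}$. The word $\mathtt a^\omega$ is read in $P$ with the least vertex of $U$ as second coordinate. A path in $M$ that spells a code lifts to $P\cap M$ through $\phi$. ∎

Applied to $W_r$, the lemma and Proposition 5.3 show that $W_r'$ is $\mu$-positional exactly when $r$ is covered at every infinite $\alpha<\mu^+$.

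### 5.5 Proof of Theorem 5.1

**The map $r$.** Write $\mathrm{ZF}^-$ for ZF without the power set axiom, and identify first-order theories with reals. Consider the levels $L_\gamma$ such that

- $L_\gamma$ is a model of $\mathrm{ZF}^-$;
- every element of $L_\gamma$ is definable in $L_\gamma$ without parameters; and
- some ordinal satisfies $\theta$ in $L_\gamma$.

Such a level is countable and is determined by its theory $t$. Let $r(t)$ be the least ordinal that satisfies $\theta$ in it, and leave $r$ undefined on all other reals. We put $W_\theta=W_r'$.

The domain of $r$ is co-analytic. It consists of the complete consistent extensions of $\mathrm{ZF}^-+V=L$ that assert an ordinal solution of $\theta$ and whose model of definable elements is well-founded. For $t$ in this domain and a well-order of type $\beta$, the inequality $r(t)\le\beta$ asserts the existence of an embedding, which is an analytic condition. Being a well-order is co-analytic, and the remaining conditions defining $W_r$ are Borel. So $W_\theta$ is a Boolean combination of analytic sets.

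From now on assume $V=L$. For a successor cardinal $\lambda\ge\aleph_1$, the structure $L_\lambda=H(\lambda)$ satisfies $\mathrm{ZF}^-$ and has definable Skolem functions. By Lévy's absoluteness lemma, it agrees with $L$ on $\Pi_1$ formulas.

**Lemma 5.6.** *If $\alpha$ is infinite and $\theta$ has no solution below $|\alpha|^+$, then $r$ is covered at $\alpha$.*

*Proof.* Put $\lambda=|\alpha|^+$. Let $f(k\bar x)$ be the real defined in $L_\lambda$ by the $k$-th formula with parameters $\bar x$ and $\alpha$, if there is one, and an arbitrary real otherwise.

Let $X$ be countable with $\omega\subseteq X\subseteq\alpha$. Let $M$ be the set of elements definable in $L_\lambda$ from parameters in $X\cup\{\alpha\}$. By condensation, $M$ collapses to some $L_\eta$. We have $\eta>\mathrm{otp}(X)$, and $\theta$ has no solution in $L_\eta$.

Suppose that $r(t)\le\mathrm{otp}(X)$, where $t$ is the theory of the level $L_\gamma$. If $\gamma\ge\eta$, then $r(t)$ satisfies $\theta$ in $L_\eta$, because $\Pi_1$ formulas pass down to transitive submodels. This is impossible, so $\gamma<\eta$.

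Then $L_\gamma\in L_\eta$, and hence $t\in L_\eta$. The collapse fixes reals, so $t\in M$. That is, $t\in f[X^{<\omega}]$. ∎

**Lemma 5.7.** *If $\kappa$ is the least solution of $\theta$, then $r$ is not covered at $\kappa$.*

*Proof.* Suppose that it is, and put $\lambda=\kappa^+$. The structure $L_\lambda$ contains all countable subsets of $\kappa$ and all maps $\kappa^{<\omega}\to2^\omega$. Both $\kappa$ and $r$ are definable in it. So the witness $f$ of covering that comes first in the canonical well-order of $L$ is definable in $L_\lambda$ without parameters.

Let $M$ be the set of elements definable in $L_\lambda$ without parameters. Put $X=M\cap\kappa$, and let $t$ be the theory of $L_\lambda$. The collapse of $M$ is one of the levels used to define $r$. Its theory is $t$, and $r(t)=\mathrm{otp}(X)$.

By covering, $t=f(\bar x)$ for some $\bar x\in X^{<\omega}$, so $t\in M$. Thus the theory of $L_\lambda$ is definable in $L_\lambda$ without parameters. This contradicts Tarski's theorem on the undefinability of truth. ∎

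If $\theta$ has no solution $\le\mu$, then Lemma 5.6 gives covering at every infinite $\alpha<\mu^+$. If it has one, then Lemma 5.7 refutes covering at some infinite $\kappa\le\mu$. By the conclusion of Section 5.4, this proves Theorem 5.1. ∎

## 6 Conclusion

For objectives over countably many colors, a well-monotone graph can always be assembled from countable pieces chosen along single paths. How large a game must be to reveal that such pieces do not exist is a different matter. Given a neutral color, the continuum suffices for analytic objectives. Just beyond them, the answer depends on the universe of sets, assuming that a strongly compact cardinal is consistent. In particular, ZFC cannot prove a version of Ohlmann's characterization that stops at the continuum, and this last statement needs only the consistency of ZFC.

**Open problems.** We do not know whether ZFC proves that the continuum suffices for co-analytic objectives, which lie between Theorems 4.1 and 5.1. Nor do we know whether large cardinals are necessary for the conclusion of Theorem 4.3. Proposition 5.3 suggests a route, since that conclusion implies that every map covered at all infinite ordinals below $\omega_2$ is covered at all infinite ordinals. Finally, we have treated objectives only, and it remains to extend Theorem 3.1 to valuations with arbitrary sets of values.

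## References

- [CN06] T. Colcombet and D. Niwiński. On the positional determinacy of edge-labeled games. *Theoretical Computer Science* 352, 2006.
- [CO24] A. Casares and P. Ohlmann. Positional $\omega$-regular languages. LICS 2024. arXiv:2401.15384.
- [COSW25] A. Casares, P. Ohlmann, M. Skrzypczak and I. Walukiewicz. Infinite lexicographic products of positional objectives. arXiv:2506.14544.
- [COV24] A. Casares, P. Ohlmann and P. Vandenhove. A positional $\mathbf\Pi^0_3$-complete objective. arXiv:2410.14688.
- [GZ05] H. Gimbert and W. Zielonka. Games where you can play optimally without any memory. CONCUR 2005.
- [Jec03] T. Jech. *Set Theory*, third edition. Springer, 2003.
- [Jen72] R. B. Jensen. The fine structure of the constructible hierarchy. *Annals of Mathematical Logic* 4, 1972.
- [Kan03] A. Kanamori. *The Higher Infinite*, second edition. Springer, 2003.
- [KK91] N. Klarlund and D. Kozen. Rabin measures and their applications to fairness and automata theory. LICS 1991.
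- [Kön04] B. König. Generic compactness reformulated. *Archive for Mathematical Logic* 43, 2004.
- [Kue77] D. W. Kueker. Countable approximations and Löwenheim–Skolem theorems. *Annals of Mathematical Logic* 11, 1977.
- [Mos09] Y. N. Moschovakis. *Descriptive Set Theory*, second edition. American Mathematical Society, 2009.
- [Ohl23] P. Ohlmann. Characterizing positionality in games of infinite duration over infinite graphs. *TheoretiCS* 2, 2023. arXiv:2205.04309.
- [OS24] P. Ohlmann and M. Skrzypczak. Positionality in $\mathbf\Sigma^0_2$ and a completeness result. STACS 2024. arXiv:2309.17022.
- [Saf88] S. Safra. On the complexity of $\omega$-automata. FOCS 1988.
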